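# LIMITS OF COMPETITIVE PIECEWISE LINEAR CLASSIFICATION: HARD EXPERTS AND THE TRIBONACCI CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the guarantee of Ozkan et al. for "Piecewise LDA via CTW" can be improved. That guarantee compares a real-valued predictor with ±1-valued classifiers under squared loss, on every stream of any length. We prove that the minimax regret against $N$ such classifiers lies between $\log_\tau N-2$ and $\log_\tau N$, where $\tau=1.839\ldots$ is the tribonacci constant. This is below the value $2\ln N$ that is optimal for real-valued experts. We also show that, in dimension at least two, the nearest-mean classifiers of a context tree can be steered to reproduce arbitrary advice. Hence, no learner can improve a bound of this kind by exploiting their structure. For these classifiers, the best regret per node of the competing pruning lies between $1.072$ and $1.138$, whereas the original constant exceeds $5.54$.

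*Index Terms*— Online; Classification; Lower bound; Context tree; LDA; Expert advice

## 1. INTRODUCTION

A piecewise linear classifier needs a partition of its input space, and a good partition is rarely known in advance. Ozkan et al. [1] place an online Linear Discriminant Analysis (LDA) classifier at each node of a depth-$K$ context tree and mix all prunings by Context Tree Weighting (CTW) [2]. On every stream, their squared loss exceeds that of a pruning $\mathcal F$ by at most $2h(\ln2)\Gamma(\mathcal F)$. Here $h>4$, and $\Gamma(\mathcal F)$ counts the nodes of $\mathcal F$ at depths less than $K$.

Their proof leaves two features of the problem unused. The node classifiers are computed from nested subsets of the same data, so their outputs are strongly related. They are also "hard", i.e., ±1-valued, while the learner is "soft". We show that the first feature gives no advantage in dimension $d\ge2$ (Theorem 1). The second reduces the optimal coefficient of $\ln N$, for $N$ competitors, from $2$ to exactly $1/\ln\tau=1.641\ldots$ (Theorems 2 and 3). For the class of all prunings and $d\ge2$, we determine the best coefficient of $\Gamma$ to within about 6% (Theorems 2 and 4).

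Competing with prunings was studied in [3] for absolute loss and in [4] for piecewise linear regression. The best earlier bound that we know for the present problem comes from Vovk's Aggregating Algorithm [5], which gives $2\ln N$ for $N$ experts and $2(\ln2)\Gamma$ for prunings. For real-valued experts, $2\ln N$ is optimal asymptotically [6, 7] and even for each $N$ [8]. Those lower bounds use soft experts that the adversary controls directly. In [1], the experts are hard and are determined by the data.

Our upper bound applies Vovk's method at a learning rate that is inadmissible for soft experts. Our matching lower bound uses the repetition code and right-to-left decoder of Schalkwijk [9], which we employ to cover label sequences rather than to correct errors. A related connection between binary experts and searching with lies appears in [10] for mistake bounds. To our knowledge, the sharp constant and the steering construction are new.

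Section 2 defines the problem, and Section 3 gives the steering construction. Section 4 presents the improved algorithm, and Section 5 proves the lower bounds.

## 2. PROBLEM DEFINITION

A stream is a finite sequence of samples $(x_t,y_t)\in X\times\{-1,+1\}$, where $X=[-M,M]^d$. The root of the context tree is $X$, and each node of depth less than $K$ is a box that is halved to form its two children. We call the depth-$K$ nodes *cells*. The *path* of a cell consists of the $K+1$ nodes that contain it.

Each node $\nu$ stores the counts $n_\nu^\pm$ and the means $m_\nu^\pm$ of the past positive and negative samples in its box. It outputs

$$
f_\nu(x)=\begin{cases}+1,& n_\nu^-=0,\\ -1,& n_\nu^+=0<n_\nu^-,\\ \operatorname{sign}\left(\|x-m_\nu^-\|^2-\|x-m_\nu^+\|^2\right),&\text{otherwise,}\end{cases}\tag{1}
$$

with any fixed rule for ties. This is the identity-covariance LDA of [1]. The offset of the hyperplane is not written out there, and we take the standard one, through the midpoint of the means. Our lower bounds for Piecewise LDA refer to this rule.

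A pruning $\mathcal F$ predicts with its unique leaf containing $x_t$. We write $C_l$ for the class of all prunings, and recall that $\sum_{\mathcal F\in C_l}2^{-\Gamma(\mathcal F)}=1$ [2, Lemma 2]. A learner $\mathcal A$ sees the past samples and $x_t$, predicts $g_t\in[-1,1]$, and has loss $l(\mathcal A)=\sum_t(y_t-g_t)^2$. A hard classifier thus loses $4$ per mistake. A function $r:C_l\to\mathbb R\cup\{+\infty\}$ is *achievable* if some learner satisfies

$$
l(\mathcal A)\le l(\mathcal F)+r(\mathcal F)\quad\text{for all streams and all }\mathcal F\in C_l.\tag{2}
$$

The theorem of [1] has this form. Setting $r(\mathcal F)=+\infty$ removes a competitor. We consider deterministic learners. By Jensen's inequality, a randomized learner can be replaced by its mean prediction, so our lower bounds for soft learners also apply to expected loss.

We also use two games without geometry. In the *advice game*, each round presents a cell and arbitrary signs $\sigma_0,\dots,\sigma_K$ for the nodes on its path, and a pruning predicts the sign of its leaf on that path. In the *flat game*, each round presents the arbitrary ±1 predictions of $N$ experts. We let $R_N$ be the smallest regret that can be guaranteed against all $N$ experts on all finite sequences.

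## 3. STEERING PIECEWISE LDA

In this section, we make the classifiers (1) produce any desired advice. The difficulty is that the samples used for steering are scored too, so they must not give the learner an advantage over any pruning.

**Theorem 1.** *Let $d\ge2$. For every $K$, a function $r$ is achievable for Piecewise LDA if and only if it is achievable in the advice game.*

*Proof:* A learner can compute the outputs (1) itself, which proves the "if" part. For the converse, fix a learner $\mathcal A$ that satisfies (2).

A *$\delta$-padding* is a finite continuation of the current stream on which every pruning loses at most $\delta$ more than $\mathcal A$. We call $\delta$ its cost. Costs add under concatenation.

A node *accepts* $z$ if $n^-=0$, or if both counts are positive and $\|z-m^+\|<\|z-m^-\|$. A point is *safe* if it is interior to a cell and every node on the path of that cell accepts it. If $z$ is safe, then $(z,+1)$ is a $0$-padding. It moves the positive means on the path toward $z$, so $z$ remains safe.

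**Step 1: inserting a negative sample.** Let $z$ be safe. Consider $J-1$ copies of $(z,+1)$ followed by $(z,-1)$, where $1\le J\le n$. Every pruning loses exactly $4$. Let $g_j$ be the prediction of $\mathcal A$ at $z$ after $j-1$ positive copies. Averaged over $J$, the loss of $\mathcal A$ is

$$
\frac1n\sum_{j=1}^n\left[(n-j)(1-g_j)^2+(1+g_j)^2\right]\ge\frac1n\sum_{j=1}^n\frac{4(n-j)}{n-j+1}\ge4-\frac{4(1+\ln n)}n .
$$

Hence, for each $\delta>0$, there is a number $n(\delta)$, depending only on $\delta$, such that some $J\le n(\delta)$ gives a $\delta$-padding. We call this *inserting a negative at $z$*.

**Step 2: moving the positive means.** Suppose that a cell $\lambda$ contains a safe point $z$. Let $Q$ be the finite set of existing negative means on its path, and note that $z\notin Q$. We claim that, for any $p\in\operatorname{int}\lambda\setminus Q$ and $\varepsilon>0$, a $0$-padding of positive samples in $\lambda$ makes $p$ safe and brings all positive means on the path within $\varepsilon$ of $p$.

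Since $d\ge2$, a polygonal curve in $\operatorname{int}\lambda\setminus Q$ joins $z$ to $p$. Choose $\rho\in(0,\varepsilon)$ so that the curve stays at least $3\rho$ from $Q$. Take points $z=z_0,\dots,z_k=p$ on the curve, with consecutive distances at most $\rho$. Once $z_j$ is safe, repeat $(z_j,+1)$ until all positive means on the path are within $\rho$ of $z_j$. Then $z_{j+1}$ is within $2\rho$ of these means and at least $3\rho$ from $Q$, so it is safe. Doing this at $z_0,\dots,z_k$ proves the claim.

**Step 3: placing both means.** Suppose that $\lambda$ contains a safe point $z$. Let $p,q\in\operatorname{int}\lambda$ and $\varepsilon,\delta>0$. We construct a $\delta$-padding in $\lambda$ after which every node on its path satisfies

$$
\|m^+-p\|<\varepsilon,\qquad\|m^--q\|<\varepsilon,\tag{3}
$$

and continues to satisfy (3) after any one further sample. All nodes and means in this step are those on the path of $\lambda$.

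(a) We first give every node a negative sample while keeping $z$ safe. Choose $\rho>0$ so that the closed ball of radius $3\rho$ about $z$ lies in $\operatorname{int}\lambda\setminus Q$. Choose $z'$ with $\|z'-z\|<\rho$ such that adding $(z',-1)$ would place no negative mean at $z$. Each node excludes only one value of $z'$. Let $\rho'\in(0,\rho)$ be smaller than the distance from $z$ to each of these prospective means.

Repeat $(z,+1)$ until the positive means are within $\rho'$ of $z$ and would remain so during any $n(\delta/2)$ further samples. Now $z'$ is safe, since it is less than $2\rho$ from every positive mean and more than $2\rho$ from $Q$. Insert a negative at $z'$ at cost $\delta/2$. By the choice of $\rho'$, the point $z$ is still safe.

(b) Choose $q'\in\operatorname{int}\lambda$ within $\varepsilon/4$ of $q$ and different from all current negative means. Choose $k>4\operatorname{diam}(X)/\varepsilon$ so large that $k$ copies of $(q',-1)$ would bring these means within $\varepsilon/4$ of $q'$. Every node already has a negative sample, so these copies shrink its distance $\|m^--q'\|$ by a factor of at most $k+1$. All these distances therefore stay above some $\rho''>0$ that is known in advance.

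By Step 2, bring the positive means within $\rho''/2$ of $q'$. Then insert $k$ negatives at $q'$, each at cost $\delta/(2k)$. The accompanying positive samples only move the positive means closer to $q'$, so $q'$ is safe throughout and afterward.

(c) Choose $p'\in\operatorname{int}\lambda$ within $\varepsilon/4$ of $p$ and different from all negative means. By Step 2, bring the positive means within $\varepsilon/4$ of $p'$, and then add $k$ copies of $(p',+1)$. All means are now within $\varepsilon/2$ of their targets. One further sample moves a mean by at most $\operatorname{diam}(X)/k<\varepsilon/4$, as required.

**Step 4: visiting a cell.** Suppose that $\lambda$ contains a safe point. Let $b\ne x$ be points of $X$, and let $\sigma$ be a sign. Since $d\ge2$, there is a point $o\in\operatorname{int}\lambda$ off the line through $b$ and $x$. Then $b-o$ and $x-o$ are linearly independent, so some vector $w$ satisfies

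$$
\langle w,b-o\rangle>0,\qquad\sigma\langle w,x-o\rangle>0 .
$$

Scale $w$ down so that $p=o+w$ and $q=o-w$ lie in $\operatorname{int}\lambda$. For every point $u$, we have $\|u-q\|^2-\|u-p\|^2=4\langle w,u-o\rangle$.

Apply Step 3 with a sufficiently small $\varepsilon$. Every node on the path of $\lambda$ then accepts $b$, outputs $\sigma$ at $x$, and accepts $p$. It still accepts $p$ after any one further sample. We call this a *visit* to $\lambda$ that *opens* $b$ and *writes* $\sigma$ at $x$. Either request may be omitted, and the cost can be made arbitrarily small.

**Step 5: producing one round of advice.** A *door* of a node $\nu$ is an interior point of a cell contained in $\nu$ that is accepted by all nodes from $\nu$ down to that cell, inclusive. A door of the root is safe. We maintain the invariant that every node has a door.

The invariant holds initially, since all counts are zero. A visit preserves it: the nodes on the visited path have the door $p$, and the subtrees of all other nodes are unchanged.

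Let a target cell $\lambda^*$, with path $\nu_0,\dots,\nu_K$, and signs $\sigma_0,\dots,\sigma_K$ be given. We first obtain a safe point in $\lambda^*$, starting from the cell that contains a door of the root. If the current cell $\lambda$ is not $\lambda^*$, let $\nu_i$ be the highest target node outside the path of $\lambda$. Visit $\lambda$ and open a door $b$ of $\nu_i$. All proper ancestors of $\nu_i$ lie on the visited path, so $b$ becomes safe. Its cell becomes the current cell, and it shares a longer part of its path with $\lambda^*$. After at most $K$ visits, $\lambda^*$ contains a safe point.

Next, fix $x\in\operatorname{int}\lambda^*$, let $s_i$ be the sibling of $\nu_i$, and put $\lambda_K=\lambda^*$. For $i=K,K-1,\dots,0$:

- visit $\lambda_i$ and write $\sigma_i$ at $x$;
- if $i\ge1$, use the same visit to open a door of $s_i$, and let $\lambda_{i-1}$ be the cell of that door.

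That door lies outside $\lambda^*$, so it differs from $x$. It becomes safe because $\lambda_i\subseteq\nu_i$, which places all proper ancestors of $s_i$ on the visited path. Hence, each visit is possible. The visits after the one to $\lambda_i$ take place outside $\nu_i$. At the end, therefore, $f_{\nu_i}(x)=\sigma_i$ for every $i$.

Finally, append $(x,y)$ with either label. Only $\nu_0,\dots,\nu_K$ change, so the other nodes keep their doors. Let $p_i$ be the point $p$ of the visit to $\lambda_i$. Since that visit, $\nu_i$ and its descendants have each received at most one sample. Thus $p_i$ is a door of $\nu_i$, and the invariant holds again.

**Step 6: simulation.** Define a learner $\mathcal B_\delta$ for the advice game that runs $\mathcal A$ on a private stream. In round $t$, it performs the visits of Step 5 at total cost $\delta2^{-t}$ and returns the prediction of $\mathcal A$ at $x$. After seeing $y_t$, it appends $(x,y_t)$.

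On these appended samples, each pruning has exactly its loss in the advice game. The rest of the stream has total cost at most $\delta$. By (2), $\mathcal B_\delta$ achieves $r+\delta$.

The advice game has countably many finite histories, and predictions lie in $[-1,1]$. Hence, $\mathcal B_\delta$ converges pointwise along some sequence $\delta\to0$, and the limit achieves $r$. ∎

The simulation maps ±1-valued learners to ±1-valued learners. This shows that the "soft sense" in [1] cannot be dropped for deterministic learners when $d\ge2$ and $K\ge1$. Indeed, give the root the advice $-1$ and all other nodes $+1$, and let each label contradict the learner. In $T$ rounds, the learner loses $4T$, while either the root or the full tree loses at most $2T$.

## 4. CTW FOR HARD CLASSIFIERS

We now use the fact that the competitors are hard. Let $\tau$ be the real root of $\tau^3=\tau^2+\tau+1$, and let $\eta=\ln\tau$. Multiplying the equation by $\tau-1$ gives $\tau^4+1=2\tau^3$, that is,

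$$
\cosh2\eta=e^\eta.\tag{4}
$$

Given a prior $P$ on a finite class of hard experts, assign the weight $P(\mathcal F)e^{-\eta l(\mathcal F)}$ to each expert, using its loss so far. Let $\bar g$ be the weighted average of the current expert predictions. The algorithm predicts the number $g\in[-1,1]$ defined by

$$
\tanh(2\eta g)=\bar g\,\tanh2\eta.\tag{5}
$$

On the context tree, this is the mixture of [1] with $h=1/(2\eta)\approx0.82$, followed by one scalar transformation.

**Theorem 2.** *For any ±1-valued experts, rule (5) satisfies $l(\mathcal A)\le l(\mathcal F)+\log_\tau(1/P(\mathcal F))$ on every stream. In particular, $R_N\le\log_\tau N$. For Piecewise LDA in any dimension, it gives*

$$
l(\mathcal A)\le l(\mathcal F)+(\log_\tau2)\,\Gamma(\mathcal F)\quad\text{for all }\mathcal F\in C_l,
$$

*where $\log_\tau2=1.1374\ldots$, using $O((K+1)d)$ operations per sample.*

*Proof:* The function $s\mapsto\ln\cosh(2\eta\sqrt s)$ is concave on $[0,1]$, since its derivative $\eta\tanh(2\eta\sqrt s)/\sqrt s$ decreases. It equals $0$ at $s=0$ and, by (4), equals $\eta$ at $s=1$. Therefore

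$$
\cosh(2\eta g)\ge e^{\eta g^2}\quad\text{for }|g|\le1.\tag{6}
$$

For $f,y\in\{-1,+1\}$, equation (4) also gives

$$
e^{-\eta(y-f)^2}=e^{-2\eta}(\cosh2\eta+yf\sinh2\eta)=e^{-\eta}(1+yf\tanh2\eta).
$$

Let $W$ be the total weight. By (5) and (6), one round multiplies $W$ by

$$
e^{-\eta}\bigl(1+y\tanh(2\eta g)\bigr)=\frac{e^{-\eta+2\eta gy}}{\cosh(2\eta g)}\le e^{-\eta(y-g)^2}.
$$

Initially $W=1$. Thus $P(\mathcal F)e^{-\eta l(\mathcal F)}\le W\le e^{-\eta l(\mathcal A)}$ at all times. Taking logarithms, with $P$ uniform or $P=2^{-\Gamma}$, gives the bounds.

The computation is the usual CTW recursion [2]. Let $E_\nu=e^{-\eta l_\nu}$, where $l_\nu$ is the past loss of $f_\nu$ in its box. Put $W_\nu=E_\nu$ at cells, and $W_\nu=\frac12(E_\nu+W_{\nu'}W_{\nu''})$ at a node with children $\nu',\nu''$. On the current path, let $\theta_i=E_{\nu_i}/(2W_{\nu_i})$ for $i<K$, and let $\theta_K=1$. Then

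$$
\bar g=\sum_{i=0}^K f_{\nu_i}(x)\,\theta_i\prod_{j<i}(1-\theta_j),
$$

and only the quantities on this path need updating. ∎

## 5. LOWER BOUNDS

We first show that the base $\tau$ cannot be increased. This holds even for the task of choosing the depth of a uniform partition.

**Theorem 3.** *For every $N\ge1$,*

$$
\log_\tau N-2<R_N\le\log_\tau N.
$$

*For $d\ge2$, the minimax regret against the $K+1$ Piecewise LDA classifiers on the uniform partitions of depths $0,\dots,K$ is exactly $R_{K+1}$.*

*Proof:* In the advice game, the uniform partitions are $K+1$ arbitrary hard experts. The last assertion therefore follows from Theorem 1. By Theorem 2, it remains to show that $R_N\ge L$, where $L=\lfloor\log_\tau N\rfloor-1$. We may assume $L\ge1$, since $R_N\ge0$.

A *run* of a word over $\{-1,+1\}$ is a maximal block of equal letters. Call a word *admissible* if every run except possibly the first has length at most three. Let $A_L$ count the admissible words of length $L$, so that $A_1,A_2,A_3=2,4,8$. Deleting the last run of a nonconstant word gives

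$$
A_L=2+A_{L-1}+A_{L-2}+A_{L-3}\qquad(L\ge4).
$$

Thus $A_L+1$ satisfies the tribonacci recurrence, starting from $3\le\tau^2$, $5\le\tau^3$ and $9\le\tau^4$. It follows that $A_L\le\tau^{L+1}\le N$.

We use one expert for each admissible word of length $L$, duplicating experts if necessary. Each expert acts as the encoder of [9]. It holds a word and predicts the first letter $a$. If the prediction is right, it deletes that letter. Otherwise, it replaces that letter by $aaaa$.

Draw independent uniform labels, and stop at the first time $S$ when some expert's word is empty. If that expert has made $e$ mistakes, then $L-(S-e)+3e=0$. Its loss is therefore

$$
4e=S-L.\tag{7}
$$

We next show that $\mathbb ES<\infty$. Given labels $y=(y_1,\dots,y_n)$, build a word $w(y)$ by starting from the empty word and reading $y$ from right to left. On reading $a$, delete the first three letters if the current word begins with four copies of $-a$. Otherwise, prepend $a$.

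Each such step reverses an expert's update. Hence, an expert starting from $w(y)$ has the empty word after seeing $y$. Moreover, $w(y)$ is admissible, because a new run is created only when the previous first run has length at most three, and only the first run ever changes.

If $|w(y)|\ge L$, then the first $L$ letters of $w(y)$ form the initial word of one of our experts. Updates affect only the front of a word, so this expert finishes by time $n$. Thus $S>n$ implies $|w(y)|<L$.

In that case, $w(y)$ has fewer than $L$ runs. Divide $y$ into the consecutive blocks during which these runs were built. In the block of a run with letter $a$, each label $a$ adds one letter and each label $-a$ removes three. The run stays nonempty, so more than three quarters of the labels in the block equal $a$. Consequently, $y$ agrees in more than $3n/4$ positions with a length-$n$ word having fewer than $L$ runs. There are at most $2n^L$ such words, and Hoeffding's inequality gives

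$$
\Pr(S>n)\le2n^Le^{-n/8}.
$$

Hence, $\mathbb ES<\infty$.

In each round up to $S$, the learner's conditional expected loss is $1+g_t^2\ge1$. Its expected total loss is thus at least $\mathbb ES$. By (7), its expected regret is at least $L$, so some finite sequence forces regret at least $L$. ∎

For the class of all prunings, one round can separate the competitors only along one path, and we use a different construction. Define

$$
\alpha_0=1,\qquad\alpha_i=2-\sqrt{4-\alpha_{i-1}^2},\qquad\kappa=\sum_{i\ge0}\alpha_i^2=1.07212\ldots
$$

The recursion gives $\alpha_{i-1}^2=4\alpha_i-\alpha_i^2$ and $0<\alpha_i\le\alpha_{i-1}^2/3$, so the series converges.

**Theorem 4.** *Let $d\ge2$ and $K\ge1$. If $r(\mathcal F)=c\,\Gamma(\mathcal F)+B$ is achievable for Piecewise LDA, then*

$$
B\ge2^j\bigl[(\kappa-c)(K-j)-c\bigr]+c\qquad\text{for all integers }0\le j<K.\tag{8}
$$

*In particular, $B=0$ requires $c\ge\kappa$, and any fixed $c<\kappa$ requires $B=\Omega(2^K)$ as $K\to\infty$.*

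*Proof:* By Theorem 1, we may work in the advice game. We first describe a *duel* between two experts that always disagree. As in Cover's two-expert problem [11], the state is the lead $i$, the absolute difference between their mistake counts.

At lead $0$, the label is uniform. At lead $i\ge1$, it contradicts the leader with probability $\alpha_i/2$. The duel ends when the lead reaches a fixed $D\ge1$, and the leader wins. Its expected length is finite, and each expert wins with probability $1/2$.

Let $Z$ be the learner's loss in the duel minus the smaller expert loss, and let $V(i)=\sum_{k\ge i}\alpha_k^2$. At lead $0$, the expected increase of $Z$ is at least $1$, while $V$ decreases by $1$.

At lead $i\ge1$, the label has variance $2\alpha_i-\alpha_i^2$, and the smaller expert loss increases by $2\alpha_i$ in expectation. Hence $\mathbb E\Delta Z\ge-\alpha_i^2$, while

$$
\mathbb E\Delta V=-\left(1-\frac{\alpha_i}2\right)\alpha_i^2+\frac{\alpha_i}2\,\alpha_{i-1}^2=\alpha_i^2 .
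$$

Thus $Z+V$ is a submartingale with bounded increments. By optional stopping, the expected regret against the winner is at least $\kappa-V(D)$, whatever happened before the duel.

We now build a random pruning $\mathcal F$. Declare all nodes of depth less than $j$ internal, and process each node of depth $j$ as follows. A node $\nu$ of depth $K$ becomes a leaf. Otherwise, run a duel in a fixed cell under $\nu$, with advice $-1$ at $\nu$ and $+1$ at all other nodes on the path. If the expert $-1$ wins, make $\nu$ a leaf. If the expert $+1$ wins, make $\nu$ internal and process both children.

The resulting pruning predicts as the winner in every duel. Each duel leads to one processed child on average, so the expected number of duels at each depth $j,\dots,K-1$ is $2^j$. Therefore

$$
\mathbb E[l(\mathcal A)-l(\mathcal F)]\ge(\kappa-V(D))\,2^j(K-j),\qquad\mathbb E\,\Gamma(\mathcal F)=2^j-1+2^j(K-j).
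$$

Taking expectations in the assumed guarantee and letting $D\to\infty$ proves (8). For $j=0$, it reads $B\ge(\kappa-c)K$. For fixed $c<\kappa$, taking $K-j$ to be a sufficiently large constant gives $B=\Omega(2^K)$. ∎

With $c=0$ and $j=K-1$, Theorems 2 and 4 also bound the best constant that serves all prunings at once. For $d\ge2$, this $O(1)$ term of [1] lies between $0.536\cdot2^K$ and $1.138\cdot2^K$. Table 1 collects the coefficients.

**Table 1.** Regret coefficients for hard competitors under squared loss, to three decimals. For Piecewise LDA, the lower bounds assume $d\ge2$.

| Bound | Coefficient of $\ln N$ | Coefficient of $\Gamma$ |
|---|---|---|
| Analysis of [1], $h\downarrow4$ | 8 | 5.545 |
| Aggregating Algorithm [5] | 2 | 1.386 |
| Upper bound, Theorem 2 | 1.641 | 1.137 |
| Lower bounds, Theorems 3 and 4 | 1.641 | 1.072 |

## 6. CONCLUSIONS

We determined the minimax squared-loss regret against $N$ hard classifiers to within an additive constant of two. We also proved that, for $d\ge2$, nearest-mean classifiers on a context tree admit exactly the same length-independent regret bounds as arbitrary hard advice. Consequently, the constant in [1] can be divided by more than $4.8$ at the same order of computation, but for $d\ge2$ its limiting value $8\ln2$ cannot be divided by $5.2$.

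The exact coefficient of $\Gamma$ remains open between $\kappa$ and $\log_\tau2$, as does Theorem 1 for $d=1$. Our steering streams are very long. They limit guarantees that hold on all streams, such as that of [1], and do not rule out better bounds for short streams or in expectation under i.i.d. sampling.
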